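# Entropy-optimal control of gas-piston systems: Sharp switching laws and (non)existence of solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how regular the optimal controls of reversible-irreversible port-Hamiltonian systems can be. We steer a gas-piston system between two distinct equilibria in a long time $T$, with minimal entropy production and with the entropy flow confined to a symmetric interval. Under a nondegeneracy and a completeness condition on the medium, every optimal control reverses between full heating and full cooling at least $\log_q T-O(1)$ times, where $q=4.130\ldots$ is the ratio of successive arc lengths in Fuller's problem. The bound is sharp if the second pressure derivative of the inverse temperature is positive along the path, as for the ideal gas. If that derivative is negative, the number of reversals is asymptotic to an explicit multiple of $T^2$. For the ideal gas we also give boundary data for which no optimal control has bounded variation, and compact nonconvex control sets for which no optimal control exists.

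**Mathematics subject classifications.** 49J15, 49J30, 49K15, 80M50

## 1. Introduction

Reversible-irreversible port-Hamiltonian systems (RI-PHSs) build the first and second laws of thermodynamics into a control system [12]. Their balance equations make the supplied energy, entropy and exergy natural costs. A standard example is a gas under a damped piston, driven by an entropy flow.

The papers [10, 11] prove turnpike results for these costs with respect to the thermodynamic equilibria. In [5], Esterhuizen, Maschke, Preuster, Schaller and Worthmann use the exergy to obtain measurable optimal controls, and state this for the gas-piston system with any compact control set. In finite-time thermodynamics, slow optimal processes run at constant thermodynamic speed [13], and piston motions with friction are optimised in [7]. One might therefore expect optimal controls to become simple when the horizon is long.

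Optimal controls with infinitely many switchings go back to Fuller [6]. The works [8, 15] develop their theory near singular arcs of order two. The paper [1] limits their complexity for generic time-optimal problems, [2] approximates them by controls of bounded variation, and [4] discusses them in thermodynamic control. In our problem, the control enters the second derivative of the switching function with a coefficient proportional to the squared velocity of the piston. In a slow process this coefficient is small but in general nonzero, so the order-two theory does not apply directly. Its sign leads either to the model problem of Wonham and Johnson [14] or to a pattern-forming problem related to [9]. We are not aware of earlier asymptotics for the number of switchings in this regime.

We prove the following for the cost of [5] with positive entropy weight, no tracking term and a point target. The medium satisfies (B1) and (B2) below, and the control set is $[-\bar u,\bar u]$ except in the last item.

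- In a transition between distinct equilibria, every optimal control has at least $\log_qT-O(1)$ reversals as $T\to\infty$ (Theorem 4.1). The base $q$ is universal.
- If a material coefficient $\Gamma$ is positive along the path, the number is $\log_qT+O(1)$ (Theorem 4.2). If $\Gamma$ is negative, it is asymptotic to an explicit multiple of $T^2$ (Theorem 4.3). The ideal gas is of the first kind, and arbitrarily $C^2$-small perturbations of it are of the second (Proposition 5.2).
- Every non-equilibrium state close to an equilibrium has a target for which all optimal controls have infinite variation (Theorem 4.4). Thus the existence theorem of [5] cannot be improved to controls of bounded variation.
- For the ideal gas and a finite control set with extremes $\pm\bar u$, long transitions are feasible but have no optimal solution (Theorem 5.1). Thus compactness of the control set does not suffice in [5, Thm. 4.2, Cor. 6.2].

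**Outline.** Section 2 sets up the problem. Section 3 analyses extremals near equilibrium, and Section 4 counts switchings. Section 5 treats the ideal gas and Section 6 concludes. Two auxiliary facts are proved in the appendices.

**Notation.** Positive constants $c,C$ and those in $O(\cdot)$ may change from line to line. They never depend on $T$ or on the choice of optimal solution, and all limits are uniform over that choice. We write $f\asymp g$ if $cg\le f\le Cg$. Differential relations hold almost everywhere. The number $q>1$ is defined by $q+q^{-1}=(3+\sqrt{33})/2$.

## 2. Gas-piston systems and slow transitions

**Definition 2.1.** A *gas-piston system* consists of

(i) a damping constant $k>0$,

(ii) a smooth internal energy $U(S,h)$ on $\mathbb R\times(0,\infty)$, with temperature $\theta:=U_S>0$ and pressure $P:=-U_h$,

(iii) the state equation for the entropy, height and velocity $x=(S,h,v)$,
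$$\dot S=kv^2/\theta+u,\qquad \dot h=v,\qquad \dot v=a:=P-1-kv. \tag{2.1}$$

This is the RI-PHS generated by $H=U+v^2/2+h$ and the structure matrices of [5, Sec. 6], in units where the piston has unit mass, weight and area. We allow a general medium and assume throughout:

**(B1)** There is a smooth function $S_e$ on $(0,\infty)$ with $P(S_e(h),h)=1$ and $p(h):=P_S(S_e(h),h)\neq0$.

**(B2)** The function $b(h):=1/\theta(S_e(h),h)$ satisfies $\int_1^\infty\sqrt b\,dh=\infty$.

The states $e(h):=(S_e(h),h,0)$ are the equilibria we consider. Near them we can write $1/\theta=B(h,P)$, and we set
$$\Gamma(h):=\frac{B_{PP}(h,1)}{2b(h)}.$$

Let $\alpha_1\ge0$ and $\alpha_2,T_0>0$. The problem $(\mathrm{OCP}_T)$ is to minimise $\int_0^T(\alpha_1\theta-\alpha_2T_0)u\,dt$ subject to (2.1), $u(t)\in\mathbb U$, $x(0)=x_0$ and $x(T)=x_1$. Unless stated otherwise, $\mathbb U=[-\bar u,\bar u]$ with $\bar u>0$. Since $\dot H=\theta u$, the cost equals a constant plus $\alpha_2T_0k\,\Sigma$, where
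$$\Sigma:=\int_0^T v^2/\theta\,dt .$$
A *transition* is this problem with $x_i=e(h_i)$ and $h_0\ne h_1$. We then let $I$ be the closed interval between $h_0$ and $h_1$, and $L:=\int_I\sqrt b\,dh$.

**Definition 2.2.** The *number of reversals* $N(u)$ is the supremum of all $n$ for which there are $n+1$ successive disjoint open intervals on which $u$ alternately equals $\bar u$ and $-\bar u$. It is zero if there are none.

The total variation of $u$ is at least $2\bar uN(u)$. For a piecewise constant bang-bang control, $N$ is the number of switchings. When the time interval is cut in two, $N$ is additive up to an error of at most one.

Let $K\subset(0,\infty)$ be a compact interval. By (B1), $(h,v,a)$ are coordinates near $e(K)$, in which
$$\dot h=v,\qquad\dot v=a,\qquad\dot a=P_Su+O(|v|+|a|). \tag{2.2}$$
For small $\delta$, let $\mathcal T(K,\delta)$ be the compact tube $h\in K$, $|v|+|a|\le\delta$ in this chart.

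Suppose a piece of trajectory in the tube has $|v|+|a|\le\delta/2$ at one end and $|v|+|a|=\delta$ at the other. Then
$$\int v^2/\theta\,dt\ge c\delta^5 . \tag{2.3}$$
Indeed, the piece lasts at least $c\delta$. On an interval of length $l$ at the second end, Taylor's formula and $|\ddot v|\le C$ give $\|v\|_{L^2}\ge c\delta l^{3/2}-Cl^{5/2}$. Take $l$ to be a small multiple of $\delta$.

**Proposition 2.3.** *For every transition there is a compact interval $K$, containing $I$ in its interior, with the following property. For each small $\delta>0$ and all large $T$, optimal solutions exist and lie in $\mathcal T(K,\delta)$. Moreover, $\int_0^T\sqrt b\,|v|\,dt\to L$.*

*Proof.* Let $f:[0,1]\to I$ be smooth, equal to $h_0$ near $0$ and to $h_1$ near $1$. By (2.2), $h(t)=f(t/T)$ is a trajectory with $u=O(1/T)$, and $T\Sigma\to\int_0^1b(f)f'^2$. Optimising over $f$ gives $\inf\Sigma\le(L^2+o(1))/T$.

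Let $K$ consist of the heights within distance $L+\eta$ of $\max I$ in the metric $\sqrt b\,|dh|$. By (B2), it is compact for small $\eta>0$. Take an admissible trajectory with $\Sigma\le\inf\Sigma+T^{-2}$. Follow it from its higher endpoint, forwards or backwards in time, as long as it stays in $\mathcal T(K,\delta)$.

For large $T$, (2.3) prevents it from reaching $|v|+|a|=\delta$. By the Cauchy–Schwarz inequality, it covers a length
$$\int\sqrt b\,|v|\,dt\le(1+C\delta)(T\Sigma)^{1/2}\le(1+C\delta)(L+o(1))<L+\eta .$$
So it never leaves the tube. The tube is compact, $\mathbb U$ is compact and convex, and (2.1) is affine in $u$. Hence Filippov's theorem [3, Thm. 9.3.i] gives a minimiser. The last claim follows because the length is at least $L$ and $\delta$ is arbitrary. ∎

## 3. Gas-piston systems: Extremals near equilibrium

By the maximum principle [3], optimal solutions are *extremals* in the following sense. There are a constant $\psi_0\ge0$ and an adjoint $\psi=(\phi,\psi_h,\psi_v)$, not both zero, such that with
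$$\mathcal H=(\psi_0+k\phi)v^2/\theta+\psi_hv+\psi_va+\phi u$$
we have $\dot\psi=-\mathcal H_x$ and $\phi u=-\bar u|\phi|$. After this substitution for $\phi u$, the function $\mathcal H$ is constant. If the endpoint is free, then $\psi(T)=0$.

In this section we consider any extremal in $\mathcal T(K,\delta)$ with $T\ge1$, where $K$ is fixed and $\delta$ is sufficiently small. Constants do not depend on $\delta$.

**Lemma 3.1.** *We have $|\psi|\le C\delta\psi_0$. In particular, $\psi_0>0$.*

*Proof.* Otherwise there are extremals with $\delta_n\to0$, $|\psi^n(t_n)|=1$ and $\delta_n\psi_0^n\to0$. The adjoint equation is linear, with bounded coefficients and forcing $O(\delta_n\psi_0^n)$. On unit intervals containing $t_n$, a translated subsequence therefore converges uniformly to a nonzero solution of
$$\dot\phi=-p\psi_v,\qquad\dot\psi_v=k\psi_v-\psi_h,\qquad\dot\psi_h=-P_h\psi_v,$$
with coefficients frozen at an equilibrium. Since $p\ne0$, the limit has $\phi\not\equiv0$. Hence $u^n$ is constantly $\bar u$ or $-\bar u$ on an interval of fixed length. This contradicts (2.2) and $|a|\le\delta_n$. ∎

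We normalise $\psi_0=1$. With $\mu=1+k\phi$ and $b_1=B_P(h,1)$, define
$$\chi=-\psi_v-\mu v^2B_P,\qquad y=v+\frac{3kb_1v^2+\psi_h}{2b},\qquad z=\frac1{p\bar u}\Big(a,\ y,\ \frac{\chi}{2b},\ \frac{\phi}{2bp}\Big).$$
Further, set
$$w=u/\bar u,\qquad r=r(z)=(z_1^{24}+z_2^{12}+z_3^8+z_4^6)^{1/24},\qquad R=r+|v|,\qquad\varepsilon=|\mathcal H|^{1/2}.$$
Then $|z_j|\le r^j$, $\psi_h=O(R)$ and $wz_4=-|z_4|$. By Lemma 3.1, $R$ and $\varepsilon$ are $O(\delta^{1/4})$.

**Lemma 3.2 (Normal form).** *We have*
$$\dot\phi=P_S\chi,\qquad\dot\chi=2bp\bar u\,(z_2-\Gamma v^2w)+O(R^3),\qquad\dot\psi_h=O(R^2), \tag{3.1}$$
$$\dot z_1=w+O(R),\quad\dot z_2=z_1+O(R^2),\quad\dot z_3=z_2-\Gamma v^2w+O(R^3),\quad\dot z_4=z_3+O(R^4), \tag{3.2}$$
$$\mathcal H=-bv^2(1+O(R))+O(|v|r^2+r^4). \tag{3.3}$$
*In particular, $|v|\le C(\varepsilon+r^2)$ and $\varepsilon\le C(|v|+r^2)$.*

*Proof.* The adjoint equations read
$$\dot\phi=P_S\chi,\qquad\dot\psi_h=P_h\chi-\mu v^2B_h,\qquad\dot\psi_v=-2\mu vB-\psi_h+k\psi_v .$$
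Consequently,
$$\dot\chi=2\mu v(B-aB_P)+\psi_h+k\chi+k\mu v^2B_P-v^2\tfrac{d}{dt}(\mu B_P).$$
Since $P=1+kv+a$, we have $B-aB_P=b+kb_1v+O(R^2)$. By (2.2), $\frac d{dt}(\mu B_P)=2b\Gamma pu+O(R)$. This proves (3.1).

Differentiating $y$ gives $\dot y=a+O(R^2)$. Functions of $h$ have time derivative $O(|v|)$, so (3.2) follows. Finally,
$$\mathcal H=\mu v^2(B-aB_P)+\psi_hv-\chi a-\bar u|\phi| ,$$
and inserting $\psi_h=2b(y-v)-3kb_1v^2$ gives (3.3). ∎

Dropping $v$ and the error terms from (3.2) leaves *Fuller's system*
$$\dot z_j=z_{j-1}\quad(1\le j\le4),\qquad z_0:=w\in[-1,1],\qquad wz_4=-|z_4|. \tag{3.4}$$
Both systems keep their form under time reversal combined with $(z_1,z_3)\mapsto(-z_1,-z_3)$. Thus each statement below about the initial time has a counterpart at the final time.

**Lemma 3.3 (Boundary layers).** *There is $M\ge1$ such that the set $\{t:r(t)\le M\varepsilon\}$ is nonempty. Its first and last elements $t_\pm$ satisfy $t_+-t_-\ge1/2$ and*
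$$\max_{[t_-,t_+]}r\le C\varepsilon,\qquad t_--s+\max_{[s,t_+]}r\le Cr(s)\quad\text{for }s<t_- . \tag{3.5}$$
*Moreover, $\mathcal H\le0$.*

*Proof.* Along (3.4),
$$(z_2z_3-z_1z_4)^{\cdot}=z_2^2+|z_4|,\qquad(z_1^3z_2)^{\cdot}\ge\tfrac12z_1^4-\tfrac92z_2^2,\qquad(z_3z_4/r^2)^{\cdot}\ge z_3^2/r^2-C|z_4| .$$
For small $\beta>0$, the function $W=z_2z_3-z_1z_4+\beta(z_1^3z_2+z_3z_4/r^2)$ therefore satisfies $\dot W\ge cr^4$ along (3.4).

Where $r>\varepsilon$, Lemma 3.2 gives $\dot z_j=z_{j-1}+O((r+\varepsilon/r)r^{j-1})$. By homogeneity, for large $M$ the extremal satisfies
$$\dot W\ge cr^4,\qquad|W|\le Cr^5,\qquad|\dot r|\le C\qquad\text{wherever }r>M\varepsilon .$$
Suppose $r>M\varepsilon$ on $(s,t)$. Then $W$ is strictly increasing there, with $\dot W\ge c|W|^{4/5}$ and $|(r^5)^{\cdot}|\le C\dot W$. Integration gives
$$t-s+\max_{[s,t]}r\le C(r(s)+r(t)).$$
Since $T\ge1$ and $r$ is small, all claims about $t_\pm$ follow. At $t_-$, (3.3) gives $\mathcal H\le C\varepsilon^3$, which excludes $\mathcal H=\varepsilon^2>0$. ∎

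**Proposition 3.4 (Switchings in a layer).** *There is $M_1>M$ with the following properties.*

(i) *Suppose $a(0)=0$ and $r(0)\ge M_1\varepsilon>0$. Then $r(0)^2\asymp|z_2(0)|$. There is $s_-<t_-$ with $r(s_-)\le M_1\varepsilon$ such that $u$ is bang-bang on $[0,s_-]$ with $\log_q(r(0)/\varepsilon)+O(1)$ switchings.*

(ii) *If $\varepsilon=0<r(0)$, then $N(u)=\infty$.*

*Proof.* We first compare the extremal with a solution of (3.4). Fix $s<t_-$ and put
$$\tau=r(s),\qquad\eta=\tau+\varepsilon/\tau,\qquad Z_j(\sigma)=\tau^{-j}z_j(s+\tau\sigma).$$
Let $Z^\xi$, with control $w^\xi$, be the solution from Appendix A for $\xi=(Z_1,Z_2)(0)$. By (3.5), there is a fixed $\Lambda$ with $s+\Lambda\tau\in[t_-,t_+]$ and $Z^\xi(\Lambda)=0$. On $[0,\Lambda]$ the function $Z$ is bounded and satisfies $Z_j'=Z_{j-1}+O(\eta)$. Also $Z(\Lambda)=O(\eta)$.

Let $D=Z-Z^\xi$. The sign conditions imply $(w-w^\xi)D_4\le0$, so
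$$(D_2D_3-D_1D_4)'\ge D_2^2-C\eta .$$
As $D_1(0)=D_2(0)=0$, we obtain $\int_0^\Lambda D_2^2\le C\eta$. Since $D$ is uniformly Lipschitz, this gives $D_2=O(\eta^{1/3})$, and then $D_2'=D_1+O(\eta)$ gives $D_1=O(\eta^{1/6})$. Integrating backwards from $\Lambda$ bounds $D_3$ and $D_4$. Hence
$$\max_{[0,\Lambda]}|Z-Z^\xi|\le C\eta^{1/6}. \tag{3.6}$$

Now let $\tau\ge M_1\varepsilon$ with $M_1$ large, so that $\eta$ is small. Since $r(Z(0))=1$, (3.6) forces $|\xi|\asymp1$. This proves the first claim of (i).

Suppose $z_1(s)=0$. By Appendix A, $Z_1^\xi$ has a next zero $\sigma_1$, which is simple, and $r(Z^\xi(\sigma_1))=q^{-1}r(Z^\xi(0))$. The function $Z_4^\xi$ has exactly one zero in $[0,\sigma_1]$, which is interior and simple. By (3.6), there is $s'>s$ with
$$z_1(s')=0,\qquad r(s')=q^{-1}r(s)\big(1+O(\eta^{1/6})\big).$$
On $[s,s']$ we have $r\asymp\tau$, so $s'<t_-$. Near the zero of $Z_4^\xi$ we have $\dot\phi=P_S\chi\ne0$. Thus $\phi$ has exactly one zero in $[s,s']$, which is interior and simple.

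Iterate this step while $r\ge M_1\varepsilon$. The successive values $\tau_n$ have ratios in $[1/5,1/3]$. Hence $\sum_n(\tau_n+\varepsilon/\tau_n)^{1/6}\le C$, and so $\tau_n\asymp q^{-n}\tau_0$. In case (i), the iteration starts at $0$ and stops after $\log_q(r(0)/\varepsilon)+O(1)$ steps.

In case (ii), apply (3.6) at $s=0$. Since $Z_1^\xi$ changes sign while $Z^\xi$ is still bounded away from zero, $z_1$ vanishes at some time before $t_-$. The iteration started there never stops. ∎

## 4. Gas-piston systems: Number of switchings

The argument separates two scales. Starting and stopping the piston creates layers with $r\asymp T^{-1/2}$, and each switching divides $r$ by about $q$. This continues down to $r\asymp T^{-1}$, where the term $\Gamma v^2w$ in (3.2) becomes significant.

### 4.1. A universal lower bound

**Theorem 4.1.** *Consider a transition with $T$ large. Every optimal control is bang-bang on two intervals $[0,s_-]$ and $[s_+,T]$ of length $O(T^{-1/2})$, with $\frac12\log_qT+O(1)$ switchings on each. In particular,*
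$$N(u)\ge\log_qT-C .$$

*Proof.* By Proposition 2.3, Section 3 applies with $\delta\to0$. On $[t_-,t_+]$, (3.3) gives $bv^2=\varepsilon^2(1+O(\varepsilon))$. The rest of $[0,T]$ has length $o(1)$. Since $\int\sqrt b\,|v|\to L$, we obtain $\varepsilon T\to L$.

As $v(0)=0$, Lemma 3.2 gives $\varepsilon\le Cr(0)^2$. So Proposition 3.4(i) applies, and $r(0)^2\asymp|z_2(0)|\asymp|\psi_h(0)|$. By (3.1) and (3.5),
$$|\psi_h(0)|\le|\psi_h(t_-)|+Ct_-r(0)^2\le C\varepsilon+Cr(0)^3 .$$
Thus $r(0)\asymp\sqrt\varepsilon$ and $r(0)/\varepsilon\asymp\sqrt T$. Proposition 3.4(i) and (3.5) give the claim at the initial time. The final time is symmetric. ∎

We call $[s_-,s_+]$ the *core*. By (3.3) and (3.5), on the core
$$r\le C\varepsilon,\qquad bv^2=\varepsilon^2(1+O(\varepsilon)),\qquad\varepsilon\sim L/T . \tag{4.1}$$
In particular, $h$ is monotone there and stays within $o(1)$ of $I$.

### 4.2. The logarithmic law

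Suppose that $\Gamma$ has constant sign $\nu=\pm1$ on $I$. On the core set $\tau(t)=|\Gamma|^{1/2}|v|\asymp\varepsilon$. For a base point $t_0$ in the core and $\tau=\tau(t_0)$, consider $\tau^{-j}z_j(t_0+\tau\sigma)$.

Let $T\to\infty$ with $|t_0-s_\pm|/\varepsilon\to\infty$. By (3.2) and (4.1), a subsequence converges locally uniformly, with $w$ converging weak-$*$, to a solution on $\mathbb R$ of
$$Z_1'=w,\quad Z_2'=Z_1,\quad Z_3'=Z_2-\nu w,\quad Z_4'=Z_3,\qquad|w|\le1,\quad wZ_4=-|Z_4| . \tag{4.2}$$
We call these limits *profiles*. They are bounded by a common constant. Arguing by contradiction gives:

**(P)** For each $\eta>0$ there is $\Lambda$ such that, for large $T$ and $|t_0-s_\pm|\ge\Lambda\varepsilon$, the vector $(\tau^{-j}z_j(t_0))_j$ is within $\eta$ of a value of a profile.

Along (4.2), the function $Q=Z_2Z_3-Z_1Z_4+\nu Z_1Z_2$ satisfies
$$Q'=Z_2^2+\nu Z_1^2+|Z_4| . \tag{4.3}$$

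**Theorem 4.2.** *Consider a transition with $\Gamma>0$ on $I$. As $T\to\infty$, every optimal control satisfies*
$$N(u)=\log_qT+O(1),\qquad\|u\|_{L^\infty(1,T-1)}\to0 .$$

*Proof.* For a profile, the right-hand side of (4.3) is nonnegative, integrable and Lipschitz. It therefore tends to zero at $\pm\infty$, and so does $Q$. Hence $Q'\equiv0$ and $Z\equiv0$.

Put $\zeta=z_2/\tau(t)^2$. By (P), $|\zeta|\le1/2$ on an interval $J_0$ obtained by removing a length $O(\varepsilon)$ from each end of the core. Also $\zeta\to0$ uniformly on $[1,T-1]$. On the core, (3.1) reads
$$\dot\phi=P_S\chi,\qquad\dot\chi=2bp\bar u\tau^2\big(\zeta-w+O(\varepsilon)\big).$$

Let $J$ be a closed subinterval of the core on which $\zeta\ge-1/2$. Where $\phi>0$ we have $w=-1$, so $\chi\operatorname{sign}p$ is strictly increasing. This function has the sign of $\dot\phi$. Hence $\phi$ cannot be positive between two of its zeros in $J$.

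Almost everywhere on $\{\phi=0\}$ we have $\chi=\dot\chi=0$, and thus $w=\zeta+O(\varepsilon)>-1$. So the set where $w=-1$ in $J$ consists of at most an initial and a final subinterval, and $N(u|_J)\le2$. The case $\zeta\le1/2$ is symmetric.

Since $|\dot\zeta|\le C/\varepsilon$, the core splits into $J_0$ and boundedly many intervals of these two kinds. It therefore contributes $O(1)$ reversals, and Theorem 4.1 gives the first claim.

On $J_0$ both cases apply, so the zeros of $\phi$ in $J_0$ form an interval. The remaining bang arcs have length $O(\varepsilon)$, because $z_1=O(\varepsilon)$ and $\dot z_1=w+O(\varepsilon)$. Thus $\phi\equiv0$ on $[1,T-1]$, and there $w=\zeta+O(\varepsilon)\to0$. ∎

### 4.3. The quadratic law

**Theorem 4.3.** *Consider a transition with $\Gamma<0$ on $I$. For large $T$, every optimal control is bang-bang with finitely many switchings, and*
$$N(u)=(1+o(1))\,\frac{T^2}{L^2}\int_I\frac{b(h)}{\sqrt{5|\Gamma(h)|}}\,dh .$$

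The leading constant depends on neither $\bar u$ nor $k$.

*Proof. Step 1: profiles are almost minimal.* We show that every profile satisfies
$$\int_0^\Lambda\Big(Z_2^2-Z_1^2+\tfrac5{24}\Big)d\sigma\le C\qquad\text{for all }\Lambda>0, \tag{4.4}$$
with $C$ independent of $\Lambda$ and of the profile. It suffices to treat large $\Lambda$.

The function $X=(Z_1,Z_2,Z_3-Z_1)$ is a bounded trajectory of $X_1'=w$, $X_2'=X_1$, $X_3'=X_2$. Concatenating the extremal swings of Appendix B with $m=0$ and $\ell=\sqrt5$ gives a periodic trajectory on which $X_2^2-X_1^2+5/24$ has mean zero.

By quintic Hermite interpolation, any two points of a bounded set can be joined in a fixed time $\Lambda_0$ with $|w|\le1/2$. We may thus join $X(0)$ to the periodic trajectory, follow it, and return to $X(\Lambda)$. The resulting trajectory $\tilde X$, with control $\tilde w$, satisfies $\int_0^\Lambda(\tilde X_2^2-\tilde X_1^2+5/24)\le C$.

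We transfer this competitor to (2.1), keeping $\Lambda$ fixed as $T\to\infty$. Let $t_0$ be the base point of the profile, $\omega=p(h(t_0))\bar u$, $v_*=v(t_0)-\omega\tau^2X_2(0)$ and $h_*=h(t_0)-\omega\tau^3X_3(0)$. In the coordinates
$$\hat X=\frac1\omega\Big(\frac a\tau,\ \frac{v-v_*}{\tau^2},\ \frac{h-h_*-v_*(t-t_0)}{\tau^3}\Big),\qquad t=t_0+\tau\sigma,$$
equation (2.2) becomes $\hat X_1'=w+O(\tau)$, $\hat X_2'=\hat X_1$, $\hat X_3'=\hat X_2$. The optimal trajectory converges to $X$.

On $[\Lambda-\Lambda_0,\Lambda]$, add to $\tilde w$ a quadratic polynomial with small coefficient vector $\pi\in\mathbb R^3$. This respects the control bound. The difference between the resulting endpoint and the optimal one converges, uniformly in $\pi$, to an invertible linear function of $\pi$. By Brouwer's theorem it vanishes for some $\pi=o(1)$. We obtain admissible competitors converging to $\tilde X$.

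Along both trajectories, $v$ and $a$ are $O(\tau)$, while $v-v_*$ and $h-h_*$ are $O(\tau^2)$. Let $G(v)=v^2B(h_*,1+kv)$ and evaluate $b,b',\Gamma$ at $h_*$. Taylor's formula gives
$$\begin{aligned}v^2/\theta={}&G(v_*)+G'(v_*)(v-v_*)+v^2B_P(h_*,1+kv)\,a+b'v_*(h-h_*)v\\&+b(v-v_*)^2+b\Gamma v_*^2a^2+O(\tau^5).\end{aligned}$$
The first line is a total time derivative, so its integral is the same for both trajectories. The second integrates to $b\omega^2\tau^5\int_0^\Lambda(\hat X_2^2-\hat X_1^2)+O(\tau^6)$. Optimality now yields (4.4) in the limit.

*Step 2: a first integral.* Let $\langle\cdot\rangle$ denote the limit of averages over $[0,\Lambda_n]$, along a sequence $\Lambda_n\to\infty$ for which the limits below exist. Lemma B.1 gives
$$\langle Z_2^2\rangle-\gamma\langle Z_1^2\rangle+\tfrac5{24}\gamma^2\ge0\qquad\text{for all }\gamma>0 .$$
By (4.4), equality holds at $\gamma=1$. Hence $\langle Z_1^2\rangle=5/12$ and $\langle Z_2^2\rangle=5/24$. Averaging (4.3) and $(Z_1Z_4)'=Z_1Z_3-|Z_4|$ gives $\langle|Z_4|\rangle=\langle Z_1Z_3\rangle=5/24$.

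Since $|Z_4|'=-wZ_3$, the left-hand side of the next equation is constant along (4.2). Its average identifies the constant:
$$Z_1^2+Z_2^2-2Z_1Z_3-2|Z_4|=-\tfrac5{24}. \tag{4.5}$$

If the base points stay within $O(\varepsilon)$ of $s_\pm$, the rescaled solutions converge instead to solutions of (4.2) on a half-line. By conservation and (P), these also satisfy (4.5). So the rescaled $z$ satisfies (4.5) up to $o(1)$ on the whole core.

At each zero of $\phi$ in the core we therefore have $|z_3|\ge c\varepsilon^3$. As $\dot z_3=O(\varepsilon^2)$ and $\dot\phi=P_S\chi$, these zeros are simple and at least $c\varepsilon$ apart. With Theorem 4.1, this proves the bang-bang claim. It also shows that $[0,1]$ and $[T-1,T]$ contain $O(T)$ switchings.

*Step 3: counting.* For a profile, (4.5) gives $Z_1Z_3\ge5/48$ at every zero of $Z_4$. Thus $|Z_1|\ge c$ at these zeros, and the signs of $Z_3$ and $Z_1$ alternate from one zero to the next. Bang arcs have bounded length because $Z_1$ is bounded.

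Consequently $Z_2$ is a concatenation of extremal swings with durations $\ell_i\in[c,C]$, each containing one switching. By (4.4) and (B.1), the swings in $[0,\Lambda]$ satisfy $\sum_i(\ell_i-\sqrt5)^2\le C$. By the Cauchy–Schwarz inequality, their number is $\Lambda/\sqrt5+O(\sqrt\Lambda)$ for $\Lambda\ge1$.

Simple zeros persist under the convergence to a profile. So for fixed $\Lambda$ and large $T$, the same count holds for the switchings in every window $[t_0,t_0+\Lambda\tau(t_0)]$ with $t_0\in[1,T-1]$. Summing over consecutive windows and then letting $\Lambda\to\infty$ gives
$$N(u)=(1+o(1))\int_1^{T-1}\frac{dt}{\sqrt5\,\tau(t)}+O(T).$$
By (4.1), $dt/\tau=(1+o(1))\,T^2L^{-2}\,b\,|\Gamma|^{-1/2}|dh|$, which completes the proof. ∎

### 4.4. Optimal controls of infinite variation

**Theorem 4.4.** *Let $h_*>0$, and let $x_0$ be a non-equilibrium state sufficiently close to $e(h_*)$. There is an equilibrium $x_1$ such that, for every $T\ge1$, $(\mathrm{OCP}_T)$ has solutions and all of them satisfy $N(u)=\infty$.*

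*Proof.* First minimise $\Sigma$ on $[0,1]$ with free endpoint. Fix a compact interval $K$ with $h_*$ in its interior, and a small $\delta$. The cost of $u=0$ tends to zero as $x_0\to e(h_*)$. By (2.3), all trajectories with no larger cost stay in $\mathcal T(K,\delta)$. Hence the minimum $\Sigma_*$ is attained, and Section 3 applies to every minimiser.

Since $\psi(1)=0$, we have $\mathcal H=v(1)^2/\theta\ge0$. Lemma 3.3 then gives $\varepsilon=0$. By Lemma 3.2, the state is an equilibrium whenever $r=0$. Therefore $r(0)>0$, and Proposition 3.4(ii) shows that every minimiser has infinitely many reversals.

Fix one minimiser and let $x_1$ be the equilibrium $x(t_-)$. Following it until $t_-$ and then resting is admissible for every $T\ge1$ and costs at most $\Sigma_*$. Any admissible trajectory costs at least $\Sigma_*$, with equality only if its restriction to $[0,1]$ minimises the free problem. ∎

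## 5. (Non)existence of optimal solutions for the ideal gas

In suitable units, the ideal gas of [5, Sec. 6] has $U=\frac32e^{2S/3}h^{-2/3}$ and $\theta=hP$. Then
$$S_e=\tfrac52\ln h,\qquad p=\tfrac23,\qquad b=1/h,\qquad\Gamma\equiv1 .$$
So (B1) and (B2) hold, and Theorems 4.2 and 4.4 apply. The exergy
$$E=H-T_0S=\tfrac32(\theta-T_0\ln\theta)+(h-T_0\ln h)+\tfrac12v^2$$
has compact sublevel sets and satisfies $|E_S|=|\theta-T_0|\le E+C$. These bounds give the exergy hypotheses (A1) and (A2.2) of [5], with the shift allowed there.

**Theorem 5.1.** *Consider a transition of the ideal gas with a finite control set $\mathbb U$ satisfying $\max\mathbb U=-\min\mathbb U=\bar u>0$. For all large $T$, admissible controls exist, but none is optimal.*

*Proof.* Let $u$ be optimal for the interval $[-\bar u,\bar u]$. By Theorem 4.2, $|u|\le\bar u/2$ on $[1,2]$. By the form of (2.2), the linearisation along the trajectory is controllable on $[1,2]$. So there are bounded functions $g_1,g_2,g_3$ supported there such that the endpoint of $u^\pi=u+\sum\pi_ig_i$ has invertible derivative at $\pi=0$.

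Divide $[0,T]$ into $n$ equal intervals. On each, replace $u^\pi$ by $\bar u$ followed by $-\bar u$, preserving the integral. The new control depends continuously on $\pi$ in $L^1$, and its primitive is within $2\bar uT/n$ of that of $u^\pi$. Since the control enters (2.1) additively, Grönwall's inequality shows that the trajectories converge as $n\to\infty$, uniformly in $t$ and in small $\pi$.

Brouwer's theorem gives $\pi_n\to0$ for which the target is met exactly. Thus $\mathbb U$-valued admissible controls exist, and their infimal cost equals the minimum for $[-\bar u,\bar u]$.

An optimal $\mathbb U$-valued control would therefore be optimal for the interval. By Theorem 4.2 and the finiteness of $\mathbb U$, it would vanish on $[1,T-1]$. This gives $|S(T-1)-S(1)|\le k\Sigma=O(1/T)$. By Proposition 2.3, however, $S(T-1)-S(1)\to\frac52\ln(h_1/h_0)\ne0$. ∎

The proof of [5, Thm. 4.2] uses Filippov's theorem, whose convexity hypothesis is met when $\mathbb U$ is convex. Loss of existence without convexity is a classical phenomenon [3]. Theorem 5.1 shows that it occurs under the hypotheses stated in [5, Cor. 6.2]. The next result shows that the outcome depends on third derivatives of the internal energy.

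**Proposition 5.2.** *Let $h_0\ne h_1$. There are smooth, strictly convex internal energies that satisfy (B1) and (B2), agree with the ideal gas outside a compact set, and are arbitrarily $C^2$-close to it, for which the optimal controls of the transition satisfy*
$$N(u)\sim\frac{|\ln(h_1/h_0)|}{4\sqrt5\,(\sqrt{h_1}-\sqrt{h_0})^2}\,T^2 .$$
*For these media, the transition with $\mathbb U=\{-\bar u,\bar u\}$ has a solution for all large $T$.*

*Proof.* Take $g\in C_c^\infty(\mathbb R)$ with $g(s)=s^3$ near $0$, and $\kappa\in C_c^\infty(0,\infty)$. Add $\rho^3\kappa(h)\,g((S-S_e(h))/\rho)$ to $U$. This term is $O(\rho)$ in $C^2$. For small $\rho>0$, the temperature stays positive and the Hessian stays positive definite. The functions $S_e$, $p$ and $b$ do not change.

On the equilibrium curve, $\theta_{SS}$ increases by $6\kappa$ and $P_{SS}$ by $15\kappa/h$. From
$$B_{PP}=P_S^{-2}\big[(1/\theta)_{SS}-(1/\theta)_SP_{SS}/P_S\big]$$
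we obtain $\Gamma=1+81\kappa/(8h)$. Choose $\kappa=-16h/81$ on $I$, so that $\Gamma=-1$ there. Theorem 4.3 with $L=2|\sqrt{h_1}-\sqrt{h_0}|$ gives both claims. ∎

## 6. Conclusion and outlook

Under (B1) and (B2), entropy-optimal transitions of a gas-piston system require more reversals the more slowly they are carried out. We determined the growth law when $\Gamma$ has a strict sign along the path. For the ideal gas, the existence theory can neither deliver controls of bounded variation in general nor cover all compact control sets.

When $\Gamma$ has zeros on the path, we have proved only the logarithmic lower bound. Sharp laws in that case, and for asymmetric control bounds or an additional tracking cost, are left open.

## Appendix A. Fuller's solutions

We recall the classical self-similar solutions of (3.4), see [6, 15]. The number $\lambda=1/q=0.2421\ldots$ solves $\lambda^4-3\lambda^3-4\lambda^2-3\lambda+1=0$. On $[0,1]$, solve $Z_j'=Z_{j-1}$ with $w=1$ and
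$$Z(0)=\Big(-\frac1{1+\lambda},\ \frac{1-\lambda}{2(1+\lambda)(1+\lambda^2)},\ -\frac{3-5\lambda-3\lambda^2+\lambda^3}{24(1+\lambda)(1+\lambda^2)},\ 0\Big).$$
Substitution gives $Z_j(1)=-\lambda^jZ_j(0)$, where the case $j=3$ uses the equation for $\lambda$.

Write $24Z_4=t(t-1)f(t)$. The monic quadratic $f$ has its vertex at $2/(1+\lambda)-1/2>1$, and $f(1)=24Z_3(1)>0$. So $Z_4<0$ on $(0,1)$, with simple zeros at both ends. Extend $Z$ by
$$Z_j(1+\lambda t)=-\lambda^jZ_j(t),$$
and by zero from time $1/(1-\lambda)$ on. This gives a solution of (3.4).

On $[0,1]$, the component $Z_1$ vanishes only at $t_1=1/(1+\lambda)$, where $Z_2=-\lambda^2/((1+\lambda)^2(1+\lambda^2))\ne0$. Its next zero is $1+\lambda t_1$. Between these two times, $r(Z)$ is multiplied by $\lambda$ and $Z_4$ vanishes only at $t=1$.

System (3.4) is invariant under time shifts, a change of sign, and the dilations $Z_j\mapsto d^jZ_j(\cdot/d)$. Modulo dilations, $(Z_1,Z_2)|_{[0,1]}$ is a path on a circle joining a point to its antipode. Hence for every $\xi\in\mathbb R^2\setminus\{0\}$ there are $t_0\in[0,1]$, a sign, and $d\asymp|\xi_1|+|\xi_2|^{1/2}$ such that
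$$Z^\xi_j(\sigma):=\pm d^jZ_j(t_0+\sigma/d)$$
satisfies $(Z_1^\xi,Z_2^\xi)(0)=\xi$. This solution has $r(Z^\xi)\le Cd$ and vanishes for $\sigma\ge d/(1-\lambda)$. For $\xi=0$ we set $Z^\xi=0$.

## Appendix B. An inequality of Landau–Kolmogorov type

We include the short proof of the following inequality and claim no novelty for it.

A *swing* of a function $Y$ is a bounded component of $\{Y'\ne0\}$. It is *extremal* if $|Y''|=1$ on it, with one sign change. An extremal swing of duration $\ell$ runs between two values $m\pm\ell^2/8$. The means of $Y^2$ and $Y'^2$ over it are $m^2+\ell^4/120$ and $\ell^2/12$. Hence
$$\int\Big(Y^2-\gamma Y'^2+\tfrac5{24}\gamma^2\Big)=\ell\Big(m^2+\frac{(\ell^2-5\gamma)^2}{120}\Big). \tag{B.1}$$

**Lemma B.1.** *Let $Y\in W^{2,\infty}(\mathbb R)$ with $|Y''|\le1$, and let $\gamma>0$. For every $\Lambda>0$,*
$$\int_0^\Lambda\Big(Y^2-\gamma Y'^2+\tfrac5{24}\gamma^2\Big)\ge-4\gamma\|Y\|_\infty\|Y'\|_\infty .$$

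*Proof.* On a swing between $m\pm\ell^2/8$ we have $Y'^2\le2(\ell^2/8-|Y-m|)$, with equality for the extremal swing. The integral over the swing equals
$$\int_{m-\ell^2/8}^{m+\ell^2/8}\Big(\frac{Y^2+5\gamma^2/24}{|Y'|}-\gamma|Y'|\Big)dY .$$
The integrand decreases in $|Y'|$, so the integral is nonnegative by (B.1).

The set $\{Y'=0\}$ also contributes a nonnegative amount. At most two components of $\{Y'\ne0\}$ are cut by the endpoints of $[0,\Lambda]$. On each of them $Y$ is monotone, so $\int Y'^2\le2\|Y\|_\infty\|Y'\|_\infty$. ∎
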